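# Optimal Learning of Ising Models under Hidden Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graph of a fully observed Ising model on $m$ variables can be learned efficiently from $O(\log m)$ samples. A single hidden variable of high degree can erase every conditional independence on which the known algorithms rely. We show that the direct interactions can still be learned from $O(\log m)$ samples in polynomial time, with couplings of either sign and at any fixed temperature. The hidden variables may have any joint law, and their number may be linear in $m$. It suffices that each has a large enough constant number of pure children, whose identities are unknown.

More generally, suppose every hidden field is a bounded combination of fields that are each shared, up to error $\delta$, with $s$ other variables. We prove that the minimax entrywise error is of order $\sqrt{\log m/n}+1/s+\delta^2$. The algorithm builds on the discordant pairs and the Markov chain that Nguyen and Zhang (2023) use for the Rasch model. A variant handles dense, incoherent confounding with polynomial dependence on its rank.

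## 1 INTRODUCTION

The Ising model is the basic graphical model for binary data. When all variables are observed, its graph can be recovered in polynomial time from logarithmically many samples (Bresler, 2015; Vuffray et al., 2016; Klivans and Meka, 2017). In applications the variables usually have unobserved common causes too, such as a student's skills or the batch of a biological sample. We study $X\in\{0,1\}^m$ whose law given a hidden variable $U$ is

$$\Pr(X=x\mid U=u)\ \propto\ \exp\Big(\sum_{i<k}J_{ik}x_ix_k+\sum_i h_i(u)x_i\Big).\tag{1}$$

The law of $U$ and the fields $h_i$ are unknown, and the goal is to estimate $J$ from samples of $X$ alone. Every Ising model with hidden nodes has this form. Two lines of work leave this problem open.

**Sparse Graphs with Global Confounders.** Chandrasekaran et al. (2012) solved the Gaussian analogue and asked for consistent convex methods for categorical data. The binary versions of their program (Chen et al., 2018; Nussbaum and Giesen, 2019) require $U$ to be Gaussian given $X$, so that $X$ is again a pairwise model. Their guarantees either fix $m$, or use more than $m$ samples and an intractable likelihood.

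**Efficient Algorithms with Hidden Nodes.** Learning general Ising models with hidden nodes is as hard as learning sparse parities with noise (Bresler et al., 2019), so one must look for natural tractable classes. The known ones are ferromagnetic (Bresler et al., 2019), or have costs that grow at least exponentially with the degree or total weight of the hidden nodes (Bresler and Buhai, 2020; Goel et al., 2020). These algorithms find the Markov graph of $X$. With a global confounder, that graph can be complete even when $J=0$.

Our starting point is the Rasch model, which is the case $J=0$, $h_i(u)=u-\beta_i$. Nguyen and Zhang (2022, 2023) estimate $\beta$ by counting the people who answer item $i$ correctly and item $j$ incorrectly. The ability $u$ cancels from the odds of such a discordant pair, so $\beta$ can be read from the stationary distribution of a Markov chain built on the counts. We use that the cancellation survives interactions. It then gives a way to convert the response of $j$ into evidence about the hidden field of $i$. A stationary distribution lets us pool this evidence without knowing for which pairs the conversion is valid.

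**Our Contributions.**

- Section 3 gives an entrywise error bound under a condition that includes the usual pure-children and incoherent low-rank assumptions. It yields graph recovery from $O(\log m/\alpha^2)$ samples, where $\alpha$ is the weakest coupling. We prove a matching lower bound for each term of the error.
- Section 4 treats dense confounding whose rank grows polynomially with $m$.

To our knowledge, these are the first polynomial-time guarantees with logarithmic sample size for (1) when the hidden variables have unbounded degree, unknown loadings and an unrestricted joint law.

## 2 PROBLEM DESCRIPTION & THE ALGORITHM

We observe $n$ independent copies of $X$, with $m\ge3$. The matrix $J$ is symmetric with zero diagonal. For a known $\lambda\ge1$, the model has *width* at most $\lambda$:

$$\sup_u|h_i(u)|+\sum_k|J_{ik}|\le\lambda\qquad\text{for all } i.$$

This restricts only the observed nodes. Write $\sigma(t)=1/(1+e^{-t})$ and

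$$L_i=h_i(U)+\sum_kJ_{ik}X_k,\qquad q_i=\sigma(L_i)=\Pr(X_i=1\mid X_{-i},U).$$

Throughout, $C$ denotes a quantity $e^{c\lambda}$, where $c$ is an absolute constant that may change between appearances. We fix a failure probability $\zeta\in(0,1/2)$ and put $\Delta=\sqrt{\log(m/\zeta)/n}$.

A confounder that touches only two nodes cannot be distinguished from an edge. Some redundancy is therefore necessary.

**Definition 2.1.** A node $j\ne i$ is a *$\delta$-twin* of $i$ if $\operatorname{Var}(h_i(U)-h_j(U))\le\delta^2$. A node is an *$(s,\delta)$-anchor* if it has at least $s$ such twins. For $M\ge1$, node $i$ is *$(s,\delta,M)$-covered* if some $b\in\mathbb R^m$ supported on anchors satisfies

$$\|b\|_1\le M,\qquad \operatorname{Var}\Big(h_i(U)-\sum_jb_jh_j(U)\Big)\le M^2\delta^2 .$$

Anchors are covered, and so are unconfounded nodes (take $b=0$). Twins may have different intercepts and neighbors, and they may be adjacent. The algorithm knows $\lambda$ and $M$. It does not know $s$, $\delta$, the twins or the anchors.

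**Discordant Pairs.** By (1),

$$\frac{\Pr(X_i=1,X_j=0\mid X_{-ij},U)}{\Pr(X_i=0,X_j=1\mid X_{-ij},U)}=e^{D_{ij}},\qquad D_{ij}=h_i(U)-h_j(U)+\sum_{k\ne i,j}(J_{ik}-J_{jk})X_k.\tag{2}$$

For twins, $D_{ij}$ is nearly an affine function of observed variables, so logistic regression can estimate it.

**Two Subroutines.** Split the data into four batches of size $T=\lfloor n/4\rfloor$.

*Hedge* (Freund and Schapire, 1997) keeps a probability vector $a^t\in\mathbb R^d$, initially uniform. On the $t$-th sample of a batch it receives gains $G\in[-B,B]^d$ and sets $a_j^{t+1}\propto a_j^t\exp(G_jB^{-1}\sqrt{\log d/T})$.

$\mathrm{Logit}(\phi,y,\omega,W)$ is the Sparsitron of Klivans and Meka (2017), with averaging. Its inputs are features $\phi(x)\in[-1,1]^d$, a label $y(x)\in\{0,1\}$, a selector $\omega(x)\in\{0,1\}$ and a radius $W$. Put $f_a=W\langle a,(\phi,-\phi)\rangle$. It runs Hedge with gains $\omega\,(y-\sigma(f_{a^t}))\,(\phi,-\phi)$ and returns the function $T^{-1}\sum_t\sigma(f_{a^t})$.

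Let $\ell_B(z)$ be $\sigma^{-1}(z)$ clipped to $[-B,B]$. Let $x^{(i)}$ and $x^{(ik)}$ be $x$ with the indicated coordinates set to zero.

**Algorithm 1.** Each step uses its own batch.

1. *Discordant pairs.* For all $i\ne j$, set
$$\hat D_{ij}=\ell_{2\lambda}\Big(\mathrm{Logit}\big((1,x_{-ij}),\ x_i,\ \mathbf 1\{x_i\ne x_j\},\ 2\lambda\big)\Big).$$

2. *Stationary distributions.* For each $i$ and each probability vector $a$ on $[m]\setminus\{i\}$, form the Markov chain on $\{0,1\}$ with upward and downward rates
$$R_a(x)=\sum_ja_jx_je^{\hat D_{ij}(x)},\qquad S_a(x)=\sum_ja_j(1-x_j).$$
Its stationary probability of state 1 is $\pi_a=R_a/(R_a+S_a)$. Run Hedge with $B=e^{2\lambda}$ and gains
$$G_j=(x_i-\pi_{a^t})\big[(1-\pi_{a^t})\,x_je^{\hat D_{ij}}-\pi_{a^t}(1-x_j)\big].$$
Set $\hat L_i=\ell_\lambda(T^{-1}\sum_t\pi_{a^t})$.

3. *Extension to all nodes.* For each $i$, let $\phi_i(x)=\big(1,\ x_{-i},\ (\hat L_j(x^{(i)})/\lambda)_{j\in[m]}\big)$. Set
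$$\hat q_i=\sigma\big(\ell_\lambda(\mathrm{Logit}(\phi_i,x_i,1,3\lambda M))\big).$$

4. *Couplings.* For $i<k$, let $Z=(x_i-\hat q_i(x^{(ik)}))(x_k-\hat q_k(x^{(ik)}))$. Let $\hat N$ and $\hat Q$ be the batch averages of $x_ix_kZ$ and $-(1-x_ix_k)Z$. Clip $\hat Q/\hat N$ to $[e^{-\lambda},e^\lambda]$ and return its negative logarithm as $\hat J_{ik}$. If $\hat N=0$, return 0.

The cost is $O(n^2m^4)$ operations. For each sample, the inner products defining all $\hat D_{ij}$ cost $O(nm^3)$. All fitted functions can then be evaluated on each of the $O(m^2)$ masked copies in time $O(nm^2)$.

## 3 ANALYSIS OF THE ALGORITHM

### 3.1 Entrywise Error Bound

**Theorem 3.1.** *Fix a model of width at most $\lambda$, an integer $s\ge1$ and $\delta\ge0$. Put*

$$\varepsilon_0=M^2\left(\sqrt{\frac{\log(m/\zeta)}{n}}+\frac1s+\delta^2\right).$$

*With probability at least $1-\zeta$, the following hold for all $i<k$.*

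- *If $i$ and $k$ are both $(s,\delta,M)$-covered, then $|\hat J_{ik}-J_{ik}|\le C\varepsilon_0$.*
- *If at least one of them is covered, then $|\hat J_{ik}-J_{ik}|\le C\sqrt{\varepsilon_0}$.*

No mixing or correlation decay is assumed. There may be far more hidden variables than samples, so the $n\times m$ matrix of realized fields may have full rank.

Three earlier approaches are close in aim. Loglinear Rasch models remove the ability by conditioning on a total score, which requires knowing which items share it (Kelderman, 1984). Shah et al. (2022) allow a different field in every sample, drawn from a *known* set of small metric entropy. Anandkumar et al. (2012) treat finitely many latent classes by rank tests, under nondegeneracy conditions and in time exponential in the size of graph separators.

Several of our ingredients are borrowed. The cancellation in (2) goes back to Rasch (1960); Davezies et al. (2020) discuss it as a moment condition for panel data. Choosing a stationary distribution to annihilate a weighted gain comes from the study of internal regret (Blum and Mansour, 2007). Reading structure from improperly learned predictors appears in Goel et al. (2020). Step 4 uses the doubly robust odds-ratio equation of Tchetgen Tchetgen et al. (2010).

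The main new step is Step 2. Most of the functions $\hat D_{ij}$ may be meaningless, and the algorithm never decides which. Its error is nevertheless controlled by that of the unknown set of true twins.

### 3.2 Graph Recovery Guarantee

Suppose every nonzero coupling has magnitude at least $\alpha\in(0,1]$. Declare an edge when $|\hat J_{ik}|>\alpha/2$. By Theorem 3.1, this recovers the graph if all nodes are covered and $\varepsilon_0\le\alpha/C$. We apply this in three settings.

The first is the pure-children assumption of factor analysis (Silva et al., 2006). Let $h_i(u)=\beta_i+\sum_{v=1}^rW_{iv}u_v$, where $U\in[-1,1]^r$ and $\sum_v|W_{iv}|\le\lambda$. Node $j$ is a *pure child* of $v$ if $W_{jv}$ is the only nonzero entry in its row. Pure children may have any observed neighbors.

**Corollary 3.2.** *Suppose every $v$ has at least $N\ge2$ pure children with $|W_{jv}|\ge w_0$. With $M=\lambda/w_0$, with probability at least $1-\zeta$,*

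$$\max_{i<k}|\hat J_{ik}-J_{ik}|\le Cw_0^{-2}\big(\Delta+N^{-2/3}\big).$$

*In particular, the graph is recovered when $N\ge C(w_0^2\alpha)^{-3/2}$ and $n\ge C\log(m/\zeta)/(w_0^4\alpha^2)$. If the $N$ children of each $v$ have equal loadings, $N^{-2/3}$ improves to $N^{-1}$.*

The required $N$ does not depend on $m$ or $r$.

The second setting is that of Chandrasekaran et al. (2012). Call the confounding *$(r,\nu)$-incoherent* if $h(U)-\mathbb Eh(U)$ lies in an unknown subspace of dimension $r\ge1$ whose orthogonal projector $P$ has $P_{ii}\le\nu/m$ for all $i$. Necessarily $\nu\ge r$.

**Corollary 3.3.** *Under $(r,\nu)$-incoherent confounding, Algorithm 1 with $M=\sqrt{2\nu}$ recovers the graph with probability at least $1-\zeta$ if*

$$m\ge(C\nu/\alpha)^{r/2+2}\qquad\text{and}\qquad n\ge C\nu^2\log(m/\zeta)/\alpha^2 .$$

The third setting assumes neither linearity nor redundancy.

**Corollary 3.4.** *Suppose that, for each $\delta>0$, the nodes can be partitioned into $K(\delta)$ classes of mutual $\delta$-twins. For $\varepsilon\in(0,1)$, there is a set $E$ of at most $C\varepsilon^{-2}K(\varepsilon/C)$ nodes with the following property. If $M=1$ and $n\ge C\log(m/\zeta)/\varepsilon^4$, then with probability at least $1-\zeta$, every coupling with an endpoint outside $E$ is estimated within $\varepsilon$.*

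If $U$ takes a bounded number of values, or the $h_i$ are 1-Lipschitz on a cube of fixed dimension, then $|E|$ is bounded independently of $m$.

### 3.3 Lower Bounds

**Theorem 3.5.** *Let $\lambda\ge3$, $m\ge8$, $1\le s\le m-1$ and $0\le\delta\le1$. For every estimator, there is a model of width at most $\lambda$, with all nodes $(s,\delta,1)$-covered, under which*

$$\max_{i<k}|\hat J_{ik}-J_{ik}|\ \ge\ c\left(\min\Big\{1,\sqrt{\tfrac{\log m}{n}}\Big\}+\frac1s+\delta^2\right)$$

*with probability at least $1/2$. Here $c>0$ is an absolute constant.*

Thus Theorem 3.1 is minimax optimal in $n,m,s$ and $\delta$ for fixed $\lambda$ and $M$. The last two terms come from pairs of models with exactly the same observed law, so more data cannot remove them. Exponential dependence on $\lambda$ is needed even without confounding (Santhanam and Wainwright, 2012).

## 4 DENSE CONFOUNDING OF GROWING RANK

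With generic loadings of rank $r$, twins appear only when $m$ is exponential in $r$. Dense confounding can be handled without twins, because Steps 3 and 4 accept any estimates $\hat L_j$. We replace the two-state balance equation by one fixed-point equation for all nodes. Its matrix of weights is learned as in multi-task feature learning (Argyriou et al., 2008).

**Algorithm 2.** Let $\gamma=\sqrt r\,\Delta+r/m$, $\tau=\gamma^{-1/2}$ and

$$\mathcal K=\{A\succeq0:\ \operatorname{tr}A\le\tau(r+1),\ \|A\|_F\le\tau\sqrt{r+1}\}.$$

Maintain $A\in\mathcal K$, initially zero, and a matrix $\tilde J$ with zero diagonal. Row $i$ of $\tilde J$ is represented by its own copy of Hedge through $(\tilde Jx)_i=\lambda\langle a,(x_{-i},-x_{-i})\rangle$. In round $t$ of the first batch, with sample $x$:

1. Compute $f=f^t(x)\in\mathbb R^m$ such that $\rho=x-\sigma(f)$ satisfies $\|f-\tilde Jx-A\rho\|_1\le1$.
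2. Give row $i$ the gains $\rho_i(x_{-i},-x_{-i})$.
3. Replace $A$ by the Frobenius projection of $A+\frac{\tau\sqrt{r+1}}{m\sqrt T}\rho\rho^\top$ onto $\mathcal K$.

Set $\hat L_j=\ell_\lambda(T^{-1}\sum_t\sigma(f_j^t))$. Then run Steps 3 and 4 of Algorithm 1 with $M=\sqrt\nu$.

**Theorem 4.1.** *Algorithm 2 runs in polynomial time. Under $(r,\nu)$-incoherent confounding, with probability at least $1-\zeta$,*

$$\max_{i<k}|\hat J_{ik}-J_{ik}|\le C\nu\big(\sqrt r\,\Delta+r/m\big)^{1/2}.$$

*It therefore recovers the graph when $m\ge C\nu^2r/\alpha^2$ and $n\ge C\nu^4r\log(m/\zeta)/\alpha^4$.*

For $\nu=O(r)$ and fixed $\lambda,\alpha$, the rank may be as large as a constant times $m^{1/3}$.

## 5 ETHICAL DISCUSSIONS

Edges estimated from test or symptom data are often read as direct effects. That reading depends on the coverage assumption, which the data cannot fully verify. The algorithms also estimate hidden traits of individuals, and they provide no privacy guarantee.

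## 6 CONCLUSION

When hidden causes are sufficiently redundant, the graph of an Ising model can be learned efficiently with the same dependence on $m$ and $\alpha$ as in the fully observed case. Several questions remain. We assume bounded fields, and we do not claim optimality of the dependence on $M$, the running time, or the rate in Theorem 4.1. The $1/s$ lower bound uses many weak couplings, so fewer twins might suffice on graphs of bounded degree.

## A Proofs of the Entrywise Error Guarantee

### A.1 Preliminaries

The symbol $\mathbb E$ averages over a fresh pair $(X,U)$, with all fitted functions held fixed. Each step is analyzed conditionally on the earlier batches. "With high probability" means with probability at least $1-\zeta/(4m^2)$. Each theorem uses at most $4m^2$ such events. Since $|\hat J_{ik}-J_{ik}|\le2\lambda$ always holds, we may assume $\Delta\le1/C$.

Put $\kappa=\sigma(-\lambda)$. Given $U$ and $X_{-k}$, the variable $X_k$ takes each value with probability at least $\kappa$. Hence, for every $F\ge0$,

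$$\mathbb EF(X^{(k)},U)\le\kappa^{-1}\,\mathbb EF(X,U).\tag{3}$$

We have $0<\sigma'\le1/4$ everywhere, and $\sigma'\ge e^{-B}/4$ on $[-B,B]$. Therefore

$$(\sigma(t)-\sigma(t'))(t-t')\ge4(\sigma(t)-\sigma(t'))^2,\tag{4}$$

$$|\ell_B(z)-t|\le4e^B|z-\sigma(t)|\qquad\text{for }|t|\le B,\ z\in[0,1].\tag{5}$$

**Lemma A.1.** *Run Hedge with $2\le d\le4m$. Suppose its gain in round $t$ is $G^t$ evaluated at the $t$-th sample, where the function $G^t:\{0,1\}^m\to[-B,B]^d$ is determined by the past. For any fixed probability vector $a^*$, with high probability,*

$$\frac1T\sum_t\mathbb E\langle G^t(X),a^*-a^t\rangle\le CB\Delta.$$

*Proof.* With step size $\eta=B^{-1}\sqrt{\log d/T}$, the realized regret is at most $\log d/\eta+\eta B^2T/2=\frac32B\sqrt{T\log d}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Each of its terms lies in $[-2B,2B]$. By the Azuma–Hoeffding inequality, with high probability the sum of their conditional means exceeds the realized sum by at most $3B\sqrt{T\log(4m^2/\zeta)}$. ∎

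**Lemma A.2.** *Suppose $\phi$ has at most $2m$ coordinates. Suppose $\phi(X)$ and a bounded variable $L$ are measurable with respect to a $\sigma$-field $\mathcal G$, and $\mathbb E[\omega(y-\sigma(L))\mid\mathcal G]=0$. Fix $w$ with $\|w\|_1\le W$. With high probability, $g=\mathrm{Logit}(\phi,y,\omega,W)$ satisfies*

$$\mathbb E[\omega(g-\sigma(L))^2]\le\mathbb E(\langle w,\phi\rangle-L)^2+CW\Delta.$$

*Proof.* Choose $a^*$ with $f_{a^*}=\langle w,\phi\rangle$, splitting any unused mass equally between $\phi_1$ and $-\phi_1$. Put $v_t=\sigma(L)-\sigma(f_{a^t})$. Conditioning on $\mathcal G$ and using (4),

$$\begin{aligned}
W\,\mathbb E\langle G^t,a^*-a^t\rangle&=\mathbb E[\omega v_t(f_{a^*}-f_{a^t})]\\
&\ge\mathbb E\big[\omega(4v_t^2-|v_t||f_{a^*}-L|)\big]\ \ge\ \mathbb E[\omega v_t^2]-\mathbb E(f_{a^*}-L)^2 .
\end{aligned}$$

Average over $t$, then apply Lemma A.1 and Jensen's inequality. ∎

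The next lemma follows an argument of Chatterjee (2007). It is the reason no mixing assumption is needed.

**Lemma A.3.** *Let $\xi_j=\xi_j(X,U)$ satisfy $|\xi_j|\le B$ and $\mathbb E[\xi_j\mid X_{-j},U]=0$. Suppose that flipping $X_k$, for $k\ne j$, changes $\xi_j$ by at most $B|J_{jk}|$. Then $\mathbb E\,\xi\xi^\top\preceq B^2(1+\lambda)I$.*

*Proof.* For $j\ne k$, we have $\mathbb E[\xi_j\,\xi_k(X^{(j)},U)]=0$, so $|\mathbb E\xi_j\xi_k|\le B^2|J_{jk}|$. Every absolute row sum of the symmetric matrix $\mathbb E\,\xi\xi^\top$ is thus at most $B^2(1+\lambda)$. ∎

### A.2 Recovering the Fields of Anchors

**Lemma A.4.** *If $j$ is a $\delta$-twin of $i$, then with high probability $\mathbb E(\hat D_{ij}-D_{ij})^2\le C(\Delta+\delta^2)$.*

*Proof.* By (2), Lemma A.2 applies with $L=D_{ij}$ and $\mathcal G$ generated by $(X_{-ij},U)$. Let $w$ have intercept $\mathbb E(h_i-h_j)$ and coefficients $J_{ik}-J_{jk}$. Then $\|w\|_1\le2\lambda$ and $\mathbb E(\langle w,\phi\rangle-D_{ij})^2\le\delta^2$. Since $\Pr(X_i\ne X_j\mid\mathcal G)\ge\kappa$, removing the selector $\omega$ costs a factor $1/\kappa$. Finally, apply (5), using $|D_{ij}|\le2\lambda$. ∎

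**Lemma A.5.** *Let $i$ be an $(s,\delta)$-anchor, and suppose the conclusion of Lemma A.4 holds for its twins. With high probability,*

$$\mathbb E(\hat L_i-L_i)^2\le C(\Delta+1/s+\delta^2).$$

*Proof.* Let $a^*$ be uniform on a set $\mathcal S$ of $s$ twins of $i$. Define the net upward flow of the corresponding chain,

$$\Psi(z)=(1-z)R_{a^*}-zS_{a^*}.$$

*The true probability nearly balances this chain.* Put $\xi_j=X_je^{-L_j}-(1-X_j)$. Its conditional mean given $(X_{-j},U)$ is $q_je^{-L_j}-(1-q_j)=0$, and Lemma A.3 applies with $B=e^\lambda$. Using $1-q_i=q_ie^{-L_i}$,

$$\Psi(q_i)=\frac{q_i}{s}\sum_{j\in\mathcal S}\Big[\xi_j+X_j\big(e^{\hat D_{ij}-L_i}-e^{-L_j}\big)\Big].$$

Both exponents lie in $[-3\lambda,3\lambda]$, and $L_i-L_j=D_{ij}+J_{ij}(X_j-X_i)$. Since $\sum_j|J_{ij}|\le\lambda$, it follows that

$$|\Psi(q_i)|\le\Big|\frac1s\sum_{j\in\mathcal S}\xi_j\Big|+\frac{e^{3\lambda}}s\sum_{j\in\mathcal S}|\hat D_{ij}-D_{ij}|+\frac{\lambda e^{3\lambda}}s .$$

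Lemmas A.3 and A.4 now give

$$\mathbb E\,\Psi(q_i)^2\le C(1/s+\Delta+\delta^2).\tag{6}$$

*Hedge finds a comparable chain.* Write $\pi=\pi_{a^t}$. Stationarity means $(1-\pi)R_{a^t}=\pi S_{a^t}$, so $\langle G^t,a^t\rangle=0$ for every $x$. Also $\langle G^t,a^*\rangle=(X_i-\pi)\Psi(\pi)$. Neither $\pi$ nor $\Psi(\pi)$ depends on $X_i$, so

$$\mathbb E\langle G^t,a^*-a^t\rangle=\mathbb E[(q_i-\pi)\Psi(\pi)].$$

We have $\Psi(\pi)=\Psi(q_i)+(R_{a^*}+S_{a^*})(q_i-\pi)$ and $R_{a^*}+S_{a^*}\ge e^{-2\lambda}$. Hence

$$\mathbb E\langle G^t,a^*-a^t\rangle\ \ge\ \tfrac12e^{-2\lambda}\,\mathbb E(q_i-\pi)^2-\tfrac12e^{2\lambda}\,\mathbb E\Psi(q_i)^2 .$$

Average over $t$ and use Lemma A.1 and (6). Jensen's inequality and (5) finish the proof. ∎

### A.3 From Anchors to Couplings

Define $\eta_i^2=\mathbb E(\hat q_i-q_i)^2\le1$. The next two lemmas hold for arbitrary functions $\hat L_j:\{0,1\}^m\to[-\lambda,\lambda]$ fitted on earlier batches.

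**Lemma A.6.** *Fix $i$ and $b$ with $\|b\|_1\le M$. With high probability,*

$$\eta_i^2\le\frac2\kappa\,\mathbb E\Big(\sum_jb_j(\hat L_j-L_j)\Big)^2+2\operatorname{Var}\Big(h_i-\sum_jb_jh_j\Big)+CM\Delta.$$

*Proof.* We have the identity

$$L_i=\sum_jb_jL_j(X^{(i)},U)+\sum_{k\ne i}\Big(J_{ik}-\sum_jb_jJ_{jk}\Big)X_k+\Big(h_i-\sum_jb_jh_j\Big).$$

Replace each $L_j$ on the right by $\hat L_j$, and the last bracket by its mean. The result is $\langle w,\phi_i\rangle$ with $\|w\|_1\le\lambda M+\lambda+\lambda M\le3\lambda M$. By (3), $\mathbb E(\langle w,\phi_i\rangle-L_i)^2$ is at most the sum of the first two terms in the claim.

The features $\phi_i$ do not depend on $X_i$. Lemma A.2 therefore applies with $L=L_i$ and $\mathcal G$ generated by $(X_{-i},U)$. Clipping can only reduce the error, since $q_i\in[\kappa,1-\kappa]$. ∎

**Lemma A.7.** *For each $i<k$, on two events of high probability, $|\hat J_{ik}-J_{ik}|\le C(\Delta+\eta_i\eta_k)$.*

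*Proof.* Condition on $(X_{-ik},U)$, and let a superscript $\circ$ denote evaluation at $X^{(ik)}$. Multiplying the conditional law of $(X_i,X_k)$ by $e^{-J_{ik}X_iX_k}$ removes their interaction. The result is a product of Bernoulli laws with means $q_i^\circ$ and $q_k^\circ$, times a total mass $z\le e^\lambda$. Therefore

$$\big|\mathbb E[e^{-J_{ik}X_iX_k}Z]\big|=\big|\mathbb E[z\,(q_i^\circ-\hat q_i^\circ)(q_k^\circ-\hat q_k^\circ)]\big|\le e^\lambda\kappa^{-1}\eta_i\eta_k .$$

The last step uses Cauchy–Schwarz, (3), and the fact that $q_j$ and $\hat q_j$ do not depend on $X_j$.

The batch average of $e^{-J_{ik}X_iX_k}Z$ equals $e^{-J_{ik}}\hat N-\hat Q$. By Hoeffding's inequality, with high probability

$$|e^{-J_{ik}}\hat N-\hat Q|\le C(\Delta+\eta_i\eta_k).$$

The event $X_i=X_k=1$ has probability at least $\kappa^2$, and $Z\ge\kappa^2$ on it. Since $\Delta\le1/C$, Hoeffding's inequality also gives $\hat N\ge\kappa^4/2$ with high probability. Divide by $\hat N$. Clipping does not increase the distance to $e^{-J_{ik}}$, and the logarithm is $e^\lambda$-Lipschitz on $[e^{-\lambda},e^\lambda]$. ∎

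**Proof of Theorem 3.1.** Apply Lemma A.4 to all twin pairs and Lemma A.5 to all anchors. For a covered node $i$, take $b$ from Definition 2.1. By Cauchy–Schwarz,

$$\mathbb E\Big(\sum_jb_j(\hat L_j-L_j)\Big)^2\le M\sum_j|b_j|\,\mathbb E(\hat L_j-L_j)^2\le C\varepsilon_0 .$$

Lemma A.6 gives $\eta_i^2\le C\varepsilon_0$. Both claims follow from Lemma A.7, using $\eta_k\le1$ for an uncovered endpoint. We used at most $2m^2+2m$ events. ∎

### A.4 Proofs of the Corollaries

**Proof of Corollary 3.2.** Divide $[-\lambda,\lambda]$ into $K=\lfloor N^{1/3}\rfloor$ equal intervals. For each $v$, one interval contains the loadings of at least $N^{2/3}$ of the given pure children. These children are $(s,\delta)$-anchors with $s=\lceil N^{2/3}\rceil-1$ and $\delta=2\lambda/K$. Thus $1/s+\delta^2\le CN^{-2/3}$.

Choose one such anchor $j_v$ for each $v$. Up to a constant, $h_i=\sum_v(W_{iv}/W_{j_vv})h_{j_v}$. Every node is therefore covered with $M=\lambda/w_0$. For equal loadings, take $s=N-1$ and $\delta=0$. ∎

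**Proof of Corollary 3.3.** The centered fields lie in a ball of radius $\lambda$ in a subspace of $L^2$ of dimension at most $r$. This ball can be partitioned into $K\le(1+4\lambda/\delta)^r$ cells of diameter at most $\delta$. A node that is not an anchor lies in a cell with at most $s$ nodes. So the set $E$ of non-anchors has size at most $sK$.

Take $s=\lceil C\nu/\alpha\rceil$ and $\delta^2=\alpha/(C\nu)$. The assumption on $m$, with a larger $C$, gives $|E|\nu/m\le1/2$.

Write $P=VV^\top$ with $V^\top V=I_r$, and let $v_j$ be the rows of $V$. Then $\Gamma=\sum_{j\notin E}v_jv_j^\top\succeq I/2$. Given $i$, set $b_j=v_j^\top\Gamma^{-1}v_i$ for $j\notin E$, and $b_j=0$ otherwise. Then

$$\sum_jb_jv_j=v_i,\qquad \|b\|_2^2=v_i^\top\Gamma^{-1}v_i\le2\nu/m.$$

Hence $h_i-\sum_jb_jh_j$ is constant and $\|b\|_1\le\sqrt{2\nu}$. All nodes are covered, and Theorem 3.1 applies. ∎

**Proof of Corollary 3.4.** Take $s=\lceil C/\varepsilon^2\rceil$ and $\delta=\varepsilon/C$. At most $sK(\delta)$ nodes are not anchors. Let $E$ consist of these nodes and use the second claim of Theorem 3.1. ∎

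## B Proofs of Lower Bounds

The term $1/s$ comes from the Hubbard–Stratonovich identity, which trades a uniform coupling for a Gaussian field. Our fields must be bounded, so we first remove the Gaussian tails while preserving the relevant moments exactly.

**Lemma B.1.** *Let $N\ge2$, and let $\mu_0$ be Lebesgue measure on $[-1,1]$. There is a positive measure $\mu_1$ on $[-2,2]$ such that*

$$\int e^{ku}\,d\mu_1=e^{k^2/(80N)}\int e^{ku}\,d\mu_0\qquad\text{for }k=0,\dots,N.$$

*Proof.* Let $G$ be a centered Gaussian with variance $1/(40N)$, and let $\mu'$ be the convolution of $\mu_0$ with its law. Then $\mu'$ has the required moments. Its density on $[0,1]$ is at least $\Pr(0\le G\le1)>1/4$. By Cauchy–Schwarz, the moments lost by restricting to $[-2,2]$ satisfy

$$\epsilon_k:=\int_{|u|>2}e^{ku}d\mu'\le2e^N\big(\mathbb Ee^{2kG}\big)^{1/2}\Pr(|G|>1)^{1/2}\le2e^Ne^{N/40}\sqrt2\,e^{-10N}\le3e^{-8N}.$$

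We restore them with a small step function on $[0,1]$. Put $z_k=e^{k/(N+1)}$ and $\iota_k=\int_0^{1/(N+1)}e^{ku}du\ge1/(N+1)$. Let $\sum_{j=0}^Nc_jz^j$ be the polynomial that takes the value $\epsilon_k/\iota_k$ at $z_k$. The function equal to $c_j$ on $[\frac j{N+1},\frac{j+1}{N+1})$ has $k$-th exponential moment $\iota_k\sum_jc_jz_k^j=\epsilon_k$.

We have $z_k\le e$ and $|z_k-z_l|\ge|k-l|/(N+1)$. Lagrange's formula gives

$$\sum_j|c_j|\le3e^{-8N}(N+1)\sum_{k=0}^N\frac{(1+e)^N(N+1)^N}{k!\,(N-k)!}\le3e^{-8N}\big(4e(1+e)\big)^N\le3e^{-4N}<\frac14 .$$

Here we used $N+1\le2^N$ and $(N+1)^N/N!\le e^N$. Adding the step function to the restriction of $\mu'$ therefore gives a positive measure with the required moments. ∎

**Proof of Theorem 3.5.** It suffices to prove the bound for each term separately. In each construction, the unmentioned nodes are isolated and have zero field, so they are covered with $b=0$.

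*The sampling term.* Let $t=\min\{1,\sqrt{\log m/n}\}$. Consider the $\binom m2$ models with zero fields and one edge of weight $t$. Each is an exponential tilt of the uniform law by a statistic in $[0,1]$, so its KL divergence from that law is at most $t^2/8$. By Fano's inequality, any test misidentifies the edge with average probability at least

$$1-\frac{nt^2/8+\log2}{\log\binom m2}\ge\frac12 .$$

An estimator with entrywise error below $t/2$ would identify the edge.

For the other terms we exhibit two models with the same law of $X$. If a coupling differs by $g$ between them, every estimator has error at least $g/2$ with probability at least $1/2$ under one of the two.

*The term $\delta^2$.* In the first model, $J=0$, $U$ is a uniform sign, and $h_1=h_2=\delta U$. Both nodes are covered with $b=0$. Put $t=\tanh(\delta/2)$. The outcomes $00$ and $11$ each have probability $(1+t^2)/4$, and the other two each have probability $(1-t^2)/4$.

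The same law arises without confounding from $J_{12}=2\log\frac{1+t^2}{1-t^2}$ and $h_1=h_2=-J_{12}/2$. For $\delta\le1$, both models have width below 2, and $J_{12}\ge4t^2\ge0.8\,\delta^2$.

*The term $1/s$.* Let $N=s+1$ and write $|x|=\sum_{i\le N}x_i$. Define two joint laws of $(U,X_1,\dots,X_N)$ proportional to

$$\mu_0(du)\,e^{u|x|}\qquad\text{and}\qquad\mu_1(du)\,e^{u|x|-|x|^2/(80N)}.$$

By Lemma B.1 they have the same $X$-marginal. The first has the form (1) with $J=0$ and $h_i(u)=u$. Since $|x|^2=|x|+2\sum_{i<k}x_ix_k$, the second has $J_{ik}=-1/(40N)$ and $h_i(u)=u-1/(80N)$. Both have width at most 3, and in both the first $N$ nodes are $(s,0)$-anchors. The couplings differ by $1/(40N)\ge1/(80s)$. ∎

## C Proof for Dense Confounding

**Proof of Theorem 4.1.** We may assume $\gamma\le1$, since otherwise the bound is trivial.

*Computation.* Write $f=\tilde Jx+A^{1/2}v$ and minimize

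$$\sum_j\big[\log(1+e^{f_j})-x_jf_j\big]+\tfrac12\|v\|^2$$

over $v$. This function is 1-strongly convex and $(1+\|A\|/4)$-smooth. Its gradient is $v-A^{1/2}\rho$, and $f-\tilde Jx-A\rho$ is $A^{1/2}$ times that gradient. Since $\|A\|\le\sqrt{m(r+1)}$, gradient descent from zero reaches the required tolerance in polynomial time. This defines $f^t$ as a function of $x$ that is determined by the past.

*Average error of the fields.* Let $P'$ project onto the span of the range of $P$ and the vector $\mathbb Eh(U)$. Then $\tau P'\in\mathcal K$ and $P'h=h$. Put $\xi=X-q$, so that $q-\sigma(f)=\rho-\xi$. By (4) and the tolerance on $f$,

$$4\|q-\sigma(f)\|^2\le\langle q-\sigma(f),L-f\rangle\le\big\langle\rho-\xi,\ (J-\tilde J)X+h-A\rho\big\rangle+1 .$$

Because $J-\tilde J$ has zero diagonal, $\mathbb E\langle\xi,(J-\tilde J)X+h\rangle=0$. Moreover,

$$\langle\rho,h\rangle\le\frac\tau2\rho^\top P'\rho+\frac{\lambda^2m}{2\tau},\qquad\langle\xi,A\rho\rangle\le\frac12\xi^\top A\xi+\frac12\rho^\top A\rho .$$

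Lemma A.3 with $B=1$ gives $\mathbb E\,\xi^\top A\xi\le(1+\lambda)\tau(r+1)$. Combining these bounds,

$$4\,\mathbb E\|q-\sigma(f)\|^2\le\mathbb E\langle\rho,(J-\tilde J)X\rangle+\frac12\mathbb E\,\rho^\top(\tau P'-A)\rho+C\Big(\frac m\tau+\tau r\Big).\tag{7}$$

Average (7) over the rounds. Lemma A.1, applied to each row of $\tilde J$, bounds the first term by $Cm\Delta$.

For the second term, projected gradient ascent with step size $\eta$, domain diameter $D$ and gradient norms at most $H$ has regret at most $D^2/(2\eta)+\eta H^2T/2$ (Zinkevich, 2003). Here $D\le2\tau\sqrt{r+1}$ and $H=m$, so the realized regret is $O(\tau m\sqrt{rT})$. Each summand is $O(\tau m\sqrt r)$ in absolute value. By the Azuma–Hoeffding inequality, the averaged second term is at most $C\tau m\sqrt r\,\Delta$ with high probability.

Jensen's inequality and (5) now yield

$$\sum_j\mathbb E(\hat L_j-L_j)^2\le Cm\big(\Delta+\tau\gamma+1/\tau\big)\le Cm\sqrt\gamma .$$

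*Entrywise error.* Apply Lemma A.6 with $b$ equal to row $i$ of $P$. Then $h_i-\sum_jb_jh_j$ is constant, $\|b\|_2^2=P_{ii}\le\nu/m$, and $\|b\|_1\le\sqrt\nu$. By Cauchy–Schwarz,

$$\eta_i^2\le C\,\frac\nu m\sum_j\mathbb E(\hat L_j-L_j)^2+C\sqrt\nu\,\Delta\le C\nu\sqrt\gamma$$

for every $i$. Lemma A.7 completes the proof. ∎
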